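# Tight Weisfeiler-Lehman Bounds for Flower-Petals Models on Clique Complexes

Claude

*Autonomous unpublished manuscript*

## Abstract

The flower-petals model passes messages between the nodes of a graph and its simplices of order at most $P$. Huang, Zeng, Wu and Lü showed that the associated test, SHWL, exceeds the Weisfeiler-Lehman (WL) test under clique complex lifting. We determine by how much, as a function of both $P$ and the number of nodes $n$. For $4P\le n<2^{P-1}$ and $m=\log_2(n/P)$, the least WL dimension that matches SHWL on graphs with at most $n$ nodes is

$$P-\Theta\!\left(\frac{\ln m}{\ln\frac{P}{P-m}}\right).$$

Thus one iteration of SHWL defeats dimension $(1-o(1))P$ as soon as $n/P\to\infty$, and this condition is necessary. Dimension exactly $P$, the known value when the graph size is unrestricted, requires at least $2^{P-1}$ nodes. The same bounds hold for the unsimplified test HWL and for the network HiGCN.

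## 1 Introduction

Many networks contain group interactions, and simplicial complexes make these groups available to a learning model. A graph becomes such a complex when each of its cliques is treated as a simplex. The benefit of this lifting is usually measured against the Weisfeiler-Lehman (WL) test, which bounds ordinary message-passing graph neural networks (GNNs) (Xu et al. 2019; Morris et al. 2019).

Huang et al. (2024) proposed an economical way to use the lifted graph. Their flower-petals (FP) model places the nodes in a core and the simplices of each order $1,\dots,P$ in a petal. Messages travel only between the core and the petals. The model gives a higher-order test HWL, a simplified test SHWL, and a network HiGCN. Their main expressiveness theorem says that SHWL, run on clique complexes, strictly exceeds WL.

That theorem compares SHWL with the first level of the WL hierarchy. For higher levels, counts of $(P+1)$-cliques are known to have WL dimension exactly $P$ when the input graphs may be arbitrarily large (Barceló et al. 2021). However, the standard witnesses have exponentially many nodes in $P$. Witnesses built from a fixed family of bounded-degree expanders have linear size, but give only a constant fraction of $P$. Neither result determines what $P$ petals achieve on graphs of a given size.

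In this paper, we answer that question up to a constant factor in the difference between $P$ and the dimension.

**Main contributions.** We construct graphs of barely superlinear size that one iteration of SHWL separates and WL of dimension $(1-o(1))P$ does not. We then prove a matching upper bound, valid for any number of iterations, which improves the bound $P$ whenever $n<2^{P-1}$. Together, these give the trade-off between petals, nodes and WL dimension from linear to exponential graph size. All results hold for SHWL, HWL and HiGCN alike.

## 2 Related Work

We review results on higher-order GNNs and on pattern counting, and then name the sources of our tools.

**Higher-order GNNs.** Bodnar et al. (2021) introduced the simplicial WL test. They observed that 4-cliques separate two 16-node graphs on which two-dimensional folklore WL fails. Barceló et al. (2021) showed that message passing with $(P+1)$-clique counts is bounded by dimension $P$ and not by dimension $P-1$. This is the closest earlier result, and it corresponds to the limit $n\to\infty$ of ours. HWL is a form of color refinement on a hypergraph, which Böker (2019) characterized by homomorphism counts.

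**The dimension of pattern counting.** Neuen (2024) and Lanzinger and Barceló (2024) determine the WL dimension of counting a fixed pattern in graphs of unrestricted size. Dawar, Pago, and Seppelt (2026) let the pattern grow with the graph and study when the dimension stays bounded. Linear lower bounds go back to Cai, Fürer, and Immerman (1992), and Atserias and Dawar (2019) prove such bounds for optimization problems. A bound of order $\Omega(\min\{n,P\})$ is within reach of those methods. What is new here is the leading term $P$ together with the exact order of the correction.

**Proof techniques.** Our separating graphs adapt the Cai-Fürer-Immerman construction, in the form used by Fürer (2001) and Roberson (2022). We join all mutually consistent nodes, as in the clique reduction of Feige et al. (1996). The twist is moved by the cops-and-robber argument of Dawar and Richerby (2007). Our upper bound uses the inclusion-exclusion argument from edge reconstruction (Lovász 1972; Müller 1977; Nash-Williams 1978), followed by the averaging argument of Kővári, Sós, and Turán (1954).

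## 3 Preliminaries

Graphs are finite, simple and nonempty, and carry no node features. We write $[k]=\{1,\dots,k\}$.

**Clique complex lifting** treats each clique with $p+1$ nodes as a $p$-simplex. In the FP model with $P$ petals, the neighborhood $\mathcal N(v)$ of a node consists of the simplices of orders $1,\dots,P$ that contain $v$. The neighborhood $\mathcal N(\sigma)$ of such a simplex consists of its nodes. The following three models are due to Huang et al. (2024).

**HWL and SHWL** give all nodes and simplices the same initial color. HWL updates every color by

$$c^{(t+1)}(\sigma)=\operatorname{Hash}\Big(c^{(t)}(\sigma),\{\!\{c^{(t)}(\tau):\tau\in\mathcal N(\sigma)\}\!\}\Big),$$

where Hash is injective. SHWL keeps this rule for nodes, and replaces Hash by a linear function with nonzero coefficients for all other simplices. Our results hold for every choice of these functions. A test *separates* two graphs if their color histograms differ at some iteration.

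**HiGCN** uses the incidence matrix $\mathcal H_p$ between nodes and $p$-simplices. Let $d_p(v)$ be the number of $p$-simplices containing $v$, and let $D_p=\operatorname{diag}(d_p)$. With the convention $0^{-1/2}=0$, set

$$\tilde{\mathcal A}_p=\frac{1}{p+1}D_p^{-1/2}\mathcal H_p\mathcal H_p^\top D_p^{-1/2},\qquad Y=\Big(\big\Vert_{p=1}^{P}\sum_{j=0}^{K}\gamma_{p,j}\tilde{\mathcal A}_p^{\,j}X\Theta_p\Big)W .$$

Here $\Vert$ denotes concatenation and $X$ is the all-one vector. HiGCN *separates* two graphs if, for some $K,\gamma,\Theta,W$, their outputs have different multisets of rows.

**The WL hierarchy.** We write $d$-FWL for the $d$-dimensional folklore WL test, with 1-FWL the ordinary WL test. Much of the GNN literature calls it $(d+1)$-WL. We use it only through the following characterization.

**Definition 3.1 ($r$-system).** A partial isomorphism from $G$ to $H$ is an isomorphism between induced subgraphs. An *$r$-system* is a nonempty family $\mathcal I$ of partial isomorphisms, each defined on at most $r$ nodes, such that:

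- $\mathcal I$ is closed under restriction;
- for each $\varphi\in\mathcal I$ defined on fewer than $r$ nodes, there is a bijection $f:V(G)\to V(H)$ with $\varphi\cup\{(w,f(w))\}\in\mathcal I$ for all $w\in V(G)$.

An $r$-system is a winning strategy for Duplicator in the bijective $r$-pebble game.

**Theorem 3.2 (Cai, Fürer, and Immerman 1992; Hella 1996).** *For $d\ge1$, $d$-FWL fails to separate $G$ and $H$ if and only if there is a $(d+1)$-system from $G$ to $H$.*

**Definition 3.3 (WL dimension).** Fix one of SHWL, HWL and HiGCN, with $P$ petals. Let $\operatorname{wl}(n,P)$ be the least $d\ge1$ such that $d$-FWL separates every pair of graphs with at most $n$ nodes that the model separates.

This quantity is nondecreasing in $n$. Every statement about it below holds for each of the three models.

## 4 Methodology

We first strengthen the separation between SHWL and WL, and then show that the stronger separation is optimal.

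### 4.1 Separation on Small Graphs

Our graphs encode a system of parity constraints on a base graph with $P+1$ vertices, so that solutions correspond to $P$-simplices. A base vertex of degree $m$ costs $2^{m-1}$ nodes. The base graph should therefore be sparse, while still having an edge between any two disjoint vertex sets of moderate size.

**Theorem 4.1.** *Let $P\ge2$, $n\ge4P$ and $m=\log_2(n/P)$. For every integer $d$ with*

$$1\le d<P-96(P+1)\frac{\ln m}{m},$$

*there are two graphs with at most $n$ nodes that $d$-FWL does not separate, but that SHWL with $P$ or more petals separates in its first iteration. HWL and HiGCN with $P$ or more petals also separate them.*

The proof is given in Appendix A.

### 4.2 Optimal Expressive Power

The loss of order $P\ln m/m$ in Theorem 4.1 is unavoidable for $2\le m\le P/2$. The next theorem shows this and also covers larger $m$.

**Theorem 4.2.** *There are absolute constants $c,C>0$ such that the following hold for all $P\ge2$.*

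1. *Always $\operatorname{wl}(n,P)\le P$. Equality holds if $n\ge(P+1)2^{P-1}$, and fails if $n<2^{P-1}$.*
2. *If $4P\le n<2^{P-1}$ and $m=\log_2(n/P)$, then*

$$c\,\Delta\le P-\operatorname{wl}(n,P)\le C\,\Delta,\qquad\text{where}\quad\Delta=\frac{\ln m}{\ln\frac{P}{P-m}} .$$

The bound $P$ and its attainment for large $n$ follow known arguments and are included for completeness. Table 1 lists several cases.

| Number of nodes $n$ | $P-\operatorname{wl}(n,P)$ |
|---|---|
| $\alpha P$, $\alpha\ge4$ | $\Theta(P)$ |
| $P^{\alpha}$, $\alpha>1$ | $\Theta(P\ln\ln P/\ln P)$ |
| $2^{P^{\alpha}}$, $0<\alpha<1$ | $\Theta(P^{1-\alpha}\ln P)$ |
| $2^{\alpha P}$, $0<\alpha<1$ | $\Theta(\ln P)$ |
| $2^{P-P^{\alpha}}$, $0<\alpha<1$ | $\Theta(1)$ |
| at least $(P+1)2^{P-1}$ | $0$ |

*Table 1: The gap between the number of petals and the WL dimension, for fixed $\alpha$ and $P\to\infty$.*

To bound the dimension from above, we split a simplex into two parts and consider the edges required between them. If two simplex counts differ, we discard requirements until a minimal set with differing counts remains. Inclusion-exclusion shows that every adjacency pattern on this set occurs in one of the two graphs. Small graphs cannot realize many patterns, so most nodes of the first part have few requirements. The set therefore avoids a large block, and the corresponding count can be taken with fewer pebbles. Appendix B contains the full proof.

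**Corollary 4.3.** *As $P\to\infty$, we have $\operatorname{wl}(n,P)=(1-o(1))P$ if and only if $n/P\to\infty$. Moreover, $\operatorname{wl}(n,P)=\Theta(\min\{n,P\})$ uniformly in $n\ge1$ and $P\ge2$. In particular, SHWL on the full clique complex has dimension $\Theta(n)$.*

**Relation between the three models.** The lower bounds need only one iteration or one linear filter. The upper bounds allow injective updates and unlimited depth. Simplifying HWL to SHWL or HiGCN therefore does not change the order of the gaps in Table 1.

**Relation to higher-dimensional tests.** For $d\ge2$, Theorem 4.1 cannot be turned into a statement that SHWL separates everything $d$-FWL does. An 8-cycle and two disjoint 4-cycles are both 2-regular and triangle-free, so none of the three models separates them. The 2-FWL test does. Hence SHWL and $d$-FWL are incomparable on graphs with at most $n$ nodes for every $d\ge2$ in the range of Theorem 4.1.

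## 5 Conclusion

This paper places the flower-petals models in the WL hierarchy as a function of the graph size. With $P$ petals, they reach dimension $(1-o(1))P$ exactly when the number of nodes is superlinear in $P$, while dimension $P$ requires exponentially many nodes. Two finer questions remain open. One is the best constants in Theorem 4.2. The other is the least $n$ with $\operatorname{wl}(n,P)=P$, which we locate between $2^{P-1}$ and $(P+1)2^{P-1}$.

## References

Atserias, A.; and Dawar, A. 2019. Definable inapproximability: New challenges for Duplicator. *Journal of Logic and Computation*, 29. arXiv:1806.11307.

Barceló, P.; Geerts, F.; Reutter, J.; and Ryschkov, M. 2021. Graph neural networks with local graph parameters. In *NeurIPS*. arXiv:2106.06707.

Bodnar, C.; Frasca, F.; Wang, Y. G.; Otter, N.; Montúfar, G.; Liò, P.; and Bronstein, M. 2021. Weisfeiler and Lehman go topological: Message passing simplicial networks. In *ICML*. arXiv:2103.03212.

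Böker, J. 2019. Color refinement, homomorphisms, and hypergraphs. arXiv:1903.12432.

Cai, J.-Y.; Fürer, M.; and Immerman, N. 1992. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12: 389–410.

Dawar, A.; Pago, B.; and Seppelt, T. 2026. Symmetric algebraic circuits and homomorphism polynomials. In *ITCS*. arXiv:2502.06740.

Dawar, A.; and Richerby, D. 2007. The power of counting logics on restricted classes of finite structures. In *CSL*.

Feige, U.; Goldwasser, S.; Lovász, L.; Safra, S.; and Szegedy, M. 1996. Interactive proofs and the hardness of approximating cliques. *Journal of the ACM*, 43: 268–292.

Fürer, M. 2001. Weisfeiler-Lehman refinement requires at least a linear number of iterations. In *ICALP*.

Hella, L. 1996. Logical hierarchies in PTIME. *Information and Computation*, 129: 1–19.

Huang, Y.; Zeng, Y.; Wu, Q.; and Lü, L. 2024. Higher-order graph convolutional network with flower-petals Laplacians on simplicial complexes. In *AAAI*. arXiv:2309.12971.

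Kővári, T.; Sós, V. T.; and Turán, P. 1954. On a problem of K. Zarankiewicz. *Colloquium Mathematicum*, 3: 50–57.

Lanzinger, M.; and Barceló, P. 2024. On the power of the Weisfeiler-Leman test for graph motif parameters. In *ICLR*. arXiv:2309.17053.

Lovász, L. 1972. A note on the line reconstruction problem. *Journal of Combinatorial Theory, Series B*, 13: 309–310.

Morris, C.; Ritzert, M.; Fey, M.; Hamilton, W. L.; Lenssen, J. E.; Rattan, G.; and Grohe, M. 2019. Weisfeiler and Leman go neural: Higher-order graph neural networks. In *AAAI*.

Müller, V. 1977. The edge reconstruction hypothesis is true for graphs with more than $n\log_2 n$ edges. *Journal of Combinatorial Theory, Series B*, 22: 281–283.

Nash-Williams, C. St. J. A. 1978. The reconstruction problem. In *Selected Topics in Graph Theory*. Academic Press.

Neuen, D. 2024. Homomorphism-distinguishing closedness for graphs of bounded treewidth. In *STACS*.

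Roberson, D. E. 2022. Oddomorphisms and homomorphism indistinguishability over graphs of bounded degree. arXiv:2206.10321.

Xu, K.; Hu, W.; Leskovec, J.; and Jegelka, S. 2019. How powerful are graph neural networks? In *ICLR*.

# Appendix

Throughout, $k=P+1$ is the number of nodes in a $P$-simplex.

## A Construction of separating graphs

Appendix A.1 turns a suitable base graph into a separating pair. Appendix A.2 supplies the base graphs and proves Theorem 4.1.

### A.1 Parity graphs

A graph is *$s$-joined* if it has an edge between any two disjoint sets of $s$ vertices.

**Lemma A.1.** *Let $R$ be an $s$-joined graph on $[k]$ with maximum degree at most $m$, where $m\ge1$. Suppose that $r=P-3(s-1)$ is at least $2$. Then there are graphs $G_0,G_1$, each with at most $k2^{m-1}$ nodes, that $(r-1)$-FWL does not separate. All three models with $P$ or more petals separate them, and the two tests do so in their first iteration.*

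*Proof.* **Large components.** Let $I\subseteq[k]$ with $|I|\le r$. Then $R-I$ has at least $3s-2$ vertices. Suppose that all its components have fewer than $s$ vertices. Collect components until their union first has at least $s$ vertices. This union has at most $2s-2$ vertices, so at least $s$ vertices remain, with no edge to the union. This is impossible because $R$ is $s$-joined.

For the same reason, $R-I$ cannot have two components with at least $s$ vertices. It therefore has exactly one, which we call $C(I)$. Uniqueness gives

$$C(I')\subseteq C(I)\qquad\text{whenever } I\subseteq I',\ |I'|\le r. \tag{1}$$

Fix an edge $e_0$ in $C(\emptyset)$. One exists, since either $s\ge2$ or $R$ is complete.

**The graphs.** Let $E_i$ be the set of edges of $R$ at $i$. Let $V_i$ be the space of vectors in $\mathbb F_2^{E_i}$ with coordinate sum zero, and write $\mathbf 1_e$ for the indicator vector of an edge $e$. For $\varepsilon\in\{0,1\}$, the nodes of $G_\varepsilon$ are the pairs $(i,x)$ with $i\in[k]$ and $x\in V_i$. There are at most $k2^{m-1}$ of them. Nodes $(i,x)$ and $(j,y)$ are adjacent when $i\ne j$ and either $ij$ is not an edge of $R$, or

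$$x(ij)+y(ij)=\varepsilon\,\mathbf 1_{e_0}(ij). \tag{2}$$

**The models separate them.** A clique has at most one node with each first coordinate. Cliques with a prescribed set of first coordinates are the solutions of a linear system. The system for $G_0$ is the homogeneous version of the system for $G_1$. Writing $c_j$ for the number of $j$-node cliques, we obtain $c_j(G_0)\ge c_j(G_1)$ for every $j$.

The nodes $(i,0)$ form a $k$-clique in $G_0$. If nodes $(i,x_i)$, $i\in[k]$, formed a clique in $G_1$, then summing (2) over all edges of $R$ would give

$$0=\sum_i\sum_{e\in E_i}x_i(e)=1 .$$

Hence $c_k(G_0)>0=c_k(G_1)$. Neither graph has larger cliques.

After one iteration of either test, the color of a node $v$ determines $|\mathcal N(v)|$. The sum $\sum_v|\mathcal N(v)|=\sum_{j=2}^kjc_j$ differs between the graphs, so the histograms differ. For HiGCN, choose the parameters so that $Y=\tilde{\mathcal A}_PX$. This output is zero on $G_1$ and nonzero on $G_0$.

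**An $r$-system.** For $z=(z_i)\in\prod_iV_i$, define $\partial z\in\mathbb F_2^{E(R)}$ by $\partial z(ij)=z_i(ij)+z_j(ij)$. For $|I|\le r$, call $z$ *safe for $I$* if

$$\partial z=\mathbf 1_{e_0}+\mathbf 1_e$$

for some edge $e$ with an endpoint in $C(I)$.

For a node set $Q$, let $I(Q)$ be its set of first coordinates. Let $\mathcal I$ consist of all maps $(i,x)\mapsto(i,x+z_i)$ restricted to a set $Q$, where $|Q|\le r$ and $z$ is safe for $I(Q)$.

The edge $e$ has an endpoint outside $I(Q)$. Hence $\partial z$ agrees with $\mathbf 1_{e_0}$ on all edges inside $I(Q)$, and (2) shows that each member of $\mathcal I$ is a partial isomorphism from $G_0$ to $G_1$. The family is nonempty because $0$ is safe for $\emptyset$. It is closed under restriction by (1).

For the extension property, let $|Q|<r$ and $I=I(Q)$, and let $z$ be safe for $I$ with edge $e$. Fix $i\in[k]$. By (1), there is a path $j_0,\dots,j_\ell$ in $C(I)$ from an endpoint $j_0$ of $e$ to a vertex $j_\ell$ of $C(I\cup\{i\})$. Put $h_0=e$ and $h_t=j_{t-1}j_t$ for $1\le t\le\ell$.

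For each $0\le t<\ell$, add $\mathbf 1_{h_t}+\mathbf 1_{h_{t+1}}\in V_{j_t}$ to $z_{j_t}$, and call the result $z^{(i)}$. It agrees with $z$ on $I$ and satisfies $\partial z^{(i)}=\mathbf 1_{e_0}+\mathbf 1_{h_\ell}$. It is therefore safe for $I\cup\{i\}$. The bijection

$$f(i,x)=\big(i,\,x+z^{(i)}_i\big)$$

has the property required in Definition 3.1. Theorem 3.2 completes the proof. ∎

### A.2 Base graphs

**Lemma A.2.** *Let $2\le m<P$ and $q=1-m/P$. There is an $s$-joined graph on $k$ vertices with maximum degree at most $m$ in each of the following cases:*

1. *$s=\lceil 32k\ln m/m\rceil$;*
2. *$s=\lceil 6\ln k/\ln(1/q)\rceil$, provided that $q\le1/64$ and $qP\ge1+\ln P$.*

*Proof.* For case 1, take a random graph on $2k$ vertices with independent edges of probability $\rho=m/(8k)$. Its expected degree sum is at most $km/2$, so the degree sum exceeds $km$ with probability at most $1/2$. We have $2ek/s\le m$ and $\rho s\ge4\ln m$. The probability that the graph is not $s$-joined is thus at most

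$$\binom{2k}{s}^2(1-\rho)^{s^2}\le\Big((2ek/s)^2e^{-\rho s}\Big)^s\le m^{-2s}\le\frac14 .$$

Choose a graph for which neither event occurs. At least $k$ of its vertices have degree at most $m$, and any $k$ of them induce the required graph.

For case 2, the hypotheses give $P\ge64$. Take a random graph on $k$ vertices with edge probability $\rho=8q\le\sqrt q$. Each degree has mean $8qP$. By the Chernoff bound, it is at most $4qP$ with probability at most $e^{-qP}\le1/(eP)$. So some degree is at most $4qP$ with probability at most $k/(eP)<1/2$.

The probability that the graph contains $K_{s,s}$ is at most

$$k^{2s}\rho^{s^2}\le\big(k^2q^{s/2}\big)^s\le k^{-s}<\frac12 .$$

Choose a graph for which neither event occurs. Its complement is $s$-joined and has maximum degree at most $P-qP=m$. ∎

**Proof of Theorem 4.1.** If $m\ge P$, take $R=K_k$ and $s=1$. Otherwise take $R$ and $s$ from case 1 of Lemma A.2. In both cases,

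$$r=P-3(s-1)\ge P-96k\frac{\ln m}{m}>d .$$

Hence $r\ge d+1\ge2$, and Lemma A.1 applies. Its graphs are not separated by $(r-1)$-FWL, and so not by $d$-FWL. They have at most $k2^{m-1}=kn/(2P)\le n$ nodes. ∎

## B Expressive power analysis

Appendix B.1 reduces upper bounds for the three models to counting cliques by node type. Appendix B.2 extracts a set system from any failure of such counting. Appendix B.3 proves Theorem 4.2 and Corollary 4.3.

### B.1 Node types

Fix $r\ge2$. Let $\mathbf v$ and $\mathbf v'$ be tuples of nodes of $G$ and $H$ of the same length $\ell\le r$, with repetitions allowed. Write $\mathbf v\equiv_r\mathbf v'$ if $v_i\mapsto v_i'$ is a well-defined map belonging to some $r$-system. This is an equivalence relation, because identities, inverses and compositions give $r$-systems. The *type* of a node is its equivalence class.

Definition 3.1 yields two properties. The second follows by extending one entry at a time.

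- **(E1)** Equivalent tuples have the same equalities and adjacencies among their entries. They remain equivalent when entries are deleted, permuted or repeated in the same way, as long as the length stays at most $r$. In particular, corresponding entries have the same type.
- **(E2)** If $\mathbf v\equiv_r\mathbf v'$ have length $\ell$ and $\ell+j\le r$, there is a bijection $\mathbf w\mapsto\mathbf w'$ from $V(G)^j$ to $V(H)^j$ with $(\mathbf v,\mathbf w)\equiv_r(\mathbf v',\mathbf w')$ for all $\mathbf w$.

An *ordered $j$-clique* is a $j$-tuple of pairwise adjacent nodes.

**Definition B.1.** The integer $r$ is *sufficient* for $(n,P)$ if the following holds for all nodes $u\equiv_ru'$ in graphs with at most $n$ nodes. For every $2\le j\le k$ and every sequence of $j$ types, equally many ordered $j$-cliques with that type sequence start at $u$ and at $u'$. The two graphs may coincide.

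**Lemma B.2.** *If $r\ge2$ is sufficient for $(n,P)$, then $\operatorname{wl}(n,P)\le r-1$.*

*Proof.* Let $G,H$ have at most $n$ nodes, and suppose that $(r-1)$-FWL does not separate them. By Theorem 3.2 and (E2), they have equally many nodes of each type.

Define the type of a simplex as the multiset of the types of its nodes. By sufficiency, the number of simplices of a given type in $\mathcal N(u)$ depends only on the type of $u$. Summing over $u$ shows that $G$ and $H$ have equally many simplices of each type, up to order $P$.

For either test, we claim that every color $c^{(t)}$ is a function of the type, with the same function on both graphs. This holds for $t=0$. The type of a node or simplex $\sigma$ determines the multiset of types in $\mathcal N(\sigma)$, so the claim passes from $t$ to $t+1$. The histograms therefore agree at every iteration.

For HiGCN, each $d_p$ is a function of the type. Also,

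$$(\tilde{\mathcal A}_py)(u)=\frac{d_p(u)^{-1/2}}{p+1}\sum_{\substack{\sigma\ni u\\|\sigma|=p+1}}\ \sum_{w\in\sigma}d_p(w)^{-1/2}y(w).$$

If $y$ is a function of the type, common to both graphs, then so is $\tilde{\mathcal A}_py$. The same follows for the rows of $Y$, so their multisets agree. ∎

### B.2 Minimal sets of required edges

In this subsection, fix integers $a,b,s$ with

$$a+b=k,\qquad1\le s\le\min\{a,b\},\qquad r=k-s .$$

Then $r\ge\max\{a,b\}\ge2$.

Let $\mathbf v\in V(G)^b$ and $\mathbf v'\in V(H)^b$ satisfy $\mathbf v\equiv_r\mathbf v'$, and fix a sequence of $a$ types. For $F\subseteq[a]\times[b]$, let $N_G(F)$ count the ordered $a$-cliques $\mathbf w$ of $G$ that have this type sequence and in which $w_i$ is adjacent to $v_j$ for all $(i,j)\in F$. Define $N_H(F)$ in the same way from $\mathbf v'$.

**Lemma B.3.** *If $F$ is disjoint from $A\times B$ for some $A\subseteq[a]$ and $B\subseteq[b]$ with $|A|=|B|=s$, then $N_G(F)=N_H(F)$.*

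*Proof.* We choose $\mathbf w$ in two stages. First extend $\mathbf v$ by the entries $w_i$ with $i\notin A$. The extended tuple has length $b+a-s=r$, so (E2) matches these choices bijectively with choices in $H$, preserving equivalence.

For each matched pair, delete the entries $v_j,v_j'$ with $j\in B$, using (E1). Then extend by the entries $w_i$ with $i\in A$, using (E2). The length is again $r$.

Together the two stages give a bijection from $V(G)^a$ to $V(H)^a$. The second tuple contains all of $\mathbf w$, so the bijection preserves the type sequence and the property of being an ordered clique. For $(i,j)\in F$, either $i\notin A$ or $j\notin B$. Thus $w_i$ and $v_j$ occur together in the first or the second tuple, and their adjacency or non-adjacency is preserved. ∎

**Lemma B.4.** *Suppose that $\operatorname{wl}(n,P)>P-s$. Then there are a set $\Omega$ with $|\Omega|\le2n$ and subsets $Z(w)\subseteq[b]$, $w\in\Omega$, with the following property. For every $J\subseteq[b]$, there are sets $F_1,\dots,F_a\subseteq J$ such that:*

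1. *no $s$-element subset of $J$ is disjoint from $F_i$ for $s$ different indices $i$;*
2. *$|F_i|\le\log_2(2n)$ for every $i$;*
3. *there are distinct $w_1,\dots,w_a\in\Omega$ with $F_i\subseteq Z(w_i)\subseteq J$ for every $i$.*

*Proof.* We first show that there are graphs $G,H$ with at most $n$ nodes, tuples $\mathbf v\equiv_r\mathbf v'$ of length $b$, and a type sequence for which

$$N_G([a]\times[b])\ne N_H([a]\times[b]). \tag{3}$$

Suppose not. We verify that $r$ is sufficient. Let $u\equiv_ru'$, and fix a sequence of $j\le k$ types. For $j\le a$, the counts in Definition B.1 agree by (E1) and (E2).

For $j>a$, we have $1\le j-a\le b\le r$. By (E1) and (E2), the ordered $(j-a)$-cliques that start at $u$ and have the prescribed initial types are matched bijectively with equivalent ones starting at $u'$. Pad each matched pair to length $b$ by repeating the first entry. Since (3) never holds, the two cliques have equally many completions by $a$ nodes of the remaining types.

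Hence $r$ is sufficient, and Lemma B.2 gives $\operatorname{wl}(n,P)\le P-s$. This contradiction proves (3).

Fix data satisfying (3), and let $\Omega$ be the disjoint union of $V(G)$ and $V(H)$. For $w\in V(G)$, let $Z(w)$ be the set of $j\in[b]$ such that $w$ is not adjacent to $v_j$. For $w\in V(H)$, use $v_j'$ instead.

Given $J\subseteq[b]$, define for $S\subseteq[a]\times J$

$$\delta(S)=(N_G-N_H)\Big(S\cup\big([a]\times([b]\setminus J)\big)\Big).$$

By (3), $\delta([a]\times J)\ne0$. Choose an inclusion-minimal $F\subseteq[a]\times J$ with $\delta(F)\ne0$, and put $F_i=\{j:(i,j)\in F\}$. Statement 1 follows from Lemma B.3.

For $S\subseteq F$, let $M_G(S)$ count the ordered $a$-cliques $\mathbf w$ of $G$ with the fixed type sequence such that

$$Z(w_i)\subseteq J\ \text{ for all } i,\qquad\{(i,j)\in F:j\notin Z(w_i)\}=S. \tag{4}$$

Define $M_H(S)$ likewise. Inclusion-exclusion and the minimality of $F$ give

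$$M_G(S)-M_H(S)=\sum_{S\subseteq S'\subseteq F}(-1)^{|S'\setminus S|}\,\delta(S')=(-1)^{|F\setminus S|}\,\delta(F)\ne0 .$$

Therefore, for every $S\subseteq F$, some ordered clique of $G$ or of $H$ satisfies (4).

Taking $S=\{i\}\times U$ for each $U\subseteq F_i$ shows that $w\mapsto F_i\setminus Z(w)$ maps $\Omega$ onto the power set of $F_i$. This proves statement 2. Taking $S=\emptyset$ proves statement 3, since the nodes of a clique are distinct. ∎

The next lemma provides the contradiction to statement 1.

**Lemma B.5.** *Consider $h$ subsets of $J$, with repetitions allowed, each of size at most $L$. Suppose that $0<L\le|J|-s$ and*

$$h\Big(1-\frac{L}{|J|-s}\Big)^s\ge s .$$

*Then some $s$-element subset of $J$ is disjoint from at least $s$ of them.*

*Proof.* Draw $s$ elements of $J$ uniformly without replacement. Given the earlier draws, each draw hits a fixed set of size at most $L$ with probability at most $L/(|J|-s)$. The expected number of sets avoided by all draws is thus at least $s$. ∎

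### B.3 Proofs of the dimension bounds

**Proof of Theorem 4.2, part 1.** By (E1) and (E2), $r=k$ is sufficient for every $n$. Lemma B.2 gives $\operatorname{wl}(n,P)\le P$. Lemma A.1 with $R=K_k$, $s=1$ and $m=P$ gives equality for $n\ge k2^{P-1}$.

Conversely, suppose that $\operatorname{wl}(n,P)=P$. Apply Lemma B.4 with $a=s=1$, $b=P$ and $J=[b]$. Statement 1 forces $F_1=[P]$. Statement 2 then gives $n\ge2^{P-1}$. ∎

**Proof of Theorem 4.2, part 2.** Write

$$\Gamma=P-\operatorname{wl}(n,P),\qquad q=1-\frac mP,\qquad\text{so that}\quad\Delta=\frac{\ln m}{\ln(1/q)} .$$

The hypotheses give $m\ge2$ and $qP>1+\log_2P$. Part 1 gives $\Gamma\ge1$.

*The bound $\Gamma\le C\Delta$.* If $q>1/64$, then $\ln(1/q)\le(1-q)/q\le64m/P$. Theorem 4.1 gives

$$\Gamma\le96k\frac{\ln m}{m}\le192\cdot64\,\Delta .$$

If $q\le1/64$, take $R$ and $s$ from case 2 of Lemma A.2. Then $\operatorname{wl}(n,P)\ge P-3(s-1)$. Indeed, this is trivial if the right side is at most $1$, and otherwise it follows from Lemma A.1 and $k2^{m-1}\le n$. Here $P\ge64$ and $m\ge63P/64$, so $k\le m^2$. Consequently,

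$$\Gamma\le\frac{18\ln k}{\ln(1/q)}\le36\,\Delta .$$

*The bound $\Gamma\ge c\Delta$ for $m\le P/100$.* In this case $P\ge200$. Put

$$s=\Big\lfloor\frac{P\ln m}{100m}\Big\rfloor,\qquad a=\lfloor k/2\rfloor,\qquad b=k-a .$$

Then $s\le P/100$ and $a,b\ge P/2$. Suppose that $\Gamma<s$. Then $s\ge1$ and Lemma B.4 applies.

Choose $J\subseteq[b]$ uniformly among the subsets of size $\lfloor b/2\rfloor\ge P/5$. A fixed set $Z$ lies in $J$ with probability at most $2^{-|Z|}$. Put $L=m+3\le5m/2$. The expected number of $w\in\Omega$ with $|Z(w)|>L$ and $Z(w)\subseteq J$ is at most

$$2n\,2^{-L}=P/4 .$$

Fix a set $J$ for which this number is at most $P/4$, and take the corresponding sets $F_i$. The elements in statement 3 are distinct, so at least $a-P/4\ge P/4$ of the $F_i$ have size at most $L$.

Since $|J|-s\ge P/10$, we have $L/(|J|-s)\le25m/P\le1/4$. Using $1-x\ge e^{-2x}$ on $[0,1/4]$, and $\ln m\le\sqrt m$, we obtain

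$$\frac P4\Big(1-\frac{L}{|J|-s}\Big)^s\ge\frac P4\,e^{-50ms/P}\ge\frac{P}{4\sqrt m}\ge s .$$

Lemma B.5 now contradicts statement 1. Hence $\Gamma\ge\max\{1,s\}$. Since $\max\{1,\lfloor x\rfloor\}\ge x/2$ and $\ln(1/q)\ge m/P$, it follows that

$$\Gamma\ge\frac{P\ln m}{200m}\ge\frac{\Delta}{200}.$$

*The bound $\Gamma\ge c\Delta$ for $m>P/100$.* Now $q<0.99$ and $\Delta\le\ln P/\ln(1/q)$. Put $g=qP=P-m$. Fix an absolute constant $P_0$ such that $\log_2(2P)\le P^{1/3}/5$ for all $P\ge P_0$.

If $P<P_0$ or $g<P^{2/3}$, then $\Delta$ is bounded by an absolute constant, and $\Gamma\ge1$ suffices. Otherwise $g\ge P^{2/3}\ge25$, and we put

$$s=\Big\lfloor\frac{\ln P}{3\ln(4/q)}\Big\rfloor,\qquad a=\lfloor g/4\rfloor,\qquad b=k-a .$$

These satisfy

$$s\le\log_2(2P)\le\frac{P^{1/3}}5\le\frac g5\le a\le b .$$

Suppose that $\Gamma<s$, and apply Lemma B.4 with $J=[b]$. By statement 2, all $a$ sets $F_i$ have size at most

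$$L=\log_2(2n)=m+\log_2(2P)\le m+g/4 .$$

We have $b-s\le P$ and $b-s-L\ge P-m-3g/4=g/4$. Therefore

$$a\Big(1-\frac{L}{b-s}\Big)^s\ge a\Big(\frac q4\Big)^s\ge\frac{P^{2/3}}{5}\,P^{-1/3}\ge s .$$

Again Lemma B.5 contradicts statement 1, so $\Gamma\ge\max\{1,s\}$. Since $q<0.99$ implies $\ln(4/q)\le140\ln(1/q)$, we conclude that

$$\Gamma\ge\frac{\ln P}{6\ln(4/q)}\ge\frac{\Delta}{840}.\qquad∎$$

**Proof of Corollary 4.3.** If $n/P\to\infty$, then $\ln m/m\to0$. Theorem 4.1 and part 1 of Theorem 4.2 give $\operatorname{wl}(n,P)=(1-o(1))P$.

Otherwise, $n\le\alpha P$ along a subsequence, for some fixed integer $\alpha\ge4$. On this subsequence, part 2 of Theorem 4.2 gives

$$\operatorname{wl}(n,P)\le\operatorname{wl}(\alpha P,P)=P-\Theta(P).$$

For the second claim, an $(n+1)$-system between graphs with at most $n$ nodes contains an isomorphism. Hence $\operatorname{wl}(n,P)\le\min\{n,P\}$.

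Fix an integer $m_0\ge2$ with $96\ln m_0/m_0\le1/3$, and put $P'=\min\{P,\lfloor n/2^{m_0}\rfloor\}$. If $P'<2$, then $n$ is bounded and $\operatorname{wl}(n,P)\ge1$ suffices. Otherwise, apply Theorem 4.1 with $P'$ and $2^{m_0}P'$ in place of $P$ and $n$. Its graphs are also separated with $P\ge P'$ petals, so

$$\operatorname{wl}(n,P)\ge P'-\frac{P'+1}{3}\ge\frac{P'}2=\Omega(\min\{n,P\}).$$

The full clique complex is the case $P\ge n$. ∎
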